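# PSEUDO-TRANSIENT CONTINUATION WITH SECANT UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that pseudo-transient continuation retains its global and superlinear convergence when the Jacobian is replaced by a secant approximation. Suppose that a locally Lipschitz flow tends to a linearly stable steady state, near which the vector field is smooth. If the first time step is small and the step length is capped, then the iteration with Broyden's update converges q-superlinearly to that steady state from any initial matrix. It uses one function evaluation per step and no line search. For nonconvex gradient flows the same is true of the PSB update and of BFGS with a curvature shift. The theory covers bound constraints without strict complementarity, if infeasible iterates are allowed. For globally Lipschitz, dissipative systems whose steady state attracts every trajectory, a variant converges for every first time step. Under uniform assumptions, including that the initial matrix contain the stiff part of the Jacobian, our bounds for Broyden's update are independent of dimension and stiffness. Finally, an example shows that skipping BFGS updates at nonpositive curvature can lose the steady state for all small first time steps.

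**Key words.** Pseudo-transient continuation, Broyden's method, BFGS method, superlinear convergence, mesh independence, bound-constrained optimization

**AMS subject classifications.** 65H10, 65H20, 65K10, 65L05, 90C53

## 1. Introduction

This paper gives a convergence theory for pseudo-transient continuation (Ψtc) with quasi-Newton updates. Kelley, Liao, Qi, Chu, Reese, and Winton [14, § 2.1.3] proposed that combination and explained why the available theory does not cover it. Local results for secant methods need a good initial matrix, and the global result for BFGS needs convexity and a line search. Ψtc supplies none of these. We show that the stability of the steady state can take their place.

The rest of this section recalls the method and the earlier work. In § 2 we state the algorithm and prove two convergence theorems, one for small first time steps and one with no restriction on the first time step. In § 3 we apply them to bound-constrained optimization. In § 4 we prove bounds that do not depend on stiffness or dimension. Section 5 has two examples, the second of which shows that the customary safeguard for BFGS is not adequate.

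### 1.1. Ψtc for Nonlinear Equations

The problem is to compute $u^*=\lim_{t\to\infty}u(t)$, where

$$\frac{du}{dt}=-F(u),\qquad u(0)=u_0. \tag{1.1}$$

Other zeros of $F$ are not acceptable answers. We write $F_n=F(u_n)$ and $e_n=u_n-u^*$, and $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. With the switched evolution relaxation (SER) rule [19], the Ψtc iteration is

$$u_{n+1}=u_n-(\delta_n^{-1}I+H_n)^{-1}F_n,\qquad \delta_n=h/\|F_n\|,\qquad h=\delta_0\|F_0\|. \tag{1.2}$$

Convergence to $u^*$ for small $\delta_0$ was proved under stability assumptions in [13] for $H_n=F'(u_n)$, and in [8] for generalized Jacobians. Theorem 2.1 of [14] admits other $H_n$. It assumes that they are bounded and that, near $u^*$, the Newton-like step they define already reduces the error by a small factor.

A secant update need not have either property. It gains information only in the direction of the step, so the iteration may arrive near $u^*$ with a poor matrix just as SER makes $\delta_n$ large.

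### 1.2. Globalization of Secant Methods

The local theory is due to Broyden, Dennis, and Moré [2]. For equations, Griewank [10] and Li and Fukushima [17] obtained global and superlinear convergence of Broyden-like methods. They use derivative-free line searches and require a nonsingular Jacobian throughout a level set. Jiang and Mokhtari [12] treat monotone equations, with a line search and an update taken from online learning.

For minimization, there are global results for PSB with a trust region [21], for BFGS with a line search on convex problems [3], and for a modified BFGS method with a line search on nonconvex problems [18]. Unmodified BFGS can fail without convexity [6]. Methods without a line search are known for convex problems [9, 24], and a modified SR1 method with cubic regularization handles nonconvex ones [23]. Secant updates have also been used inside stiff integrators [1, 20].

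None of these results identifies the limit with that of (1.1). Our first theorem does, and it needs no merit function, no monotonicity, and no nonsingularity away from $u^*$.

We use the standard matrix potentials from [2, 3, 7] and a shift like that of [18]. Reading such estimates as bounds on accumulated prediction error is the viewpoint of [12]. The new element is their interaction with SER. A step spoiled by a poor matrix moves the iterate by only $O(h)$, and it consumes a fixed amount of the matrix potential. The dynamics repair the displacement before the potential can recover.

## 2. Secant Ψtc

We treat equations and bound constraints together. Let $G:R^N\to R^N$ be locally Lipschitz continuous. Let $\mathcal P$ be the projection onto $\Omega=\{u\,|\,L\le u\le U\}$, where $-\infty\le L_i<U_i\le\infty$, and set

$$F(u)=u-\mathcal P(u-G(u)). \tag{2.1}$$

Let $D(u)$ be the diagonal matrix whose $i$th entry is $1$ if $L_i<(u-G(u))_i<U_i$, and $0$ otherwise. Given an approximation $B_n$ to $G'$, we use

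$$H_n=I-D(u_n)+D(u_n)B_n .$$

If $\Omega=R^N$, then $F=G$ and $H_n=B_n$.

**The step.** Let $\delta_n=h_n/\|F_n\|$, so that SER is the case $h_n\equiv h$. We set $u_{n+1}=u_n+s_n$, where for some $t_n\in[0,1]$

$$(\delta_n^{-1}I+H_n)s_n=-t_nF_n,\qquad \|s_n\|\le 2h_n,\qquad \|s_n\|=2h_n\ \text{ if } t_n<1. \tag{2.2}$$

To realize (2.2), compute the usual step and shorten it to length $2h_n$ if it is longer. If the matrix is singular, take a null vector of length $2h_n$ and $t_n=0$. When $\Omega=R^N$ and $B_n$ is symmetric positive definite, the cap is never active.

No step is rejected. The iteration stops if $F_n=0$. In our convergence theorems this can happen only at $u^*$, and we count it as superlinear convergence.

**The updates.** Let $y_n=G(u_{n+1})-G(u_n)$. We consider three updates.

- *Broyden.* $B_0$ is arbitrary, and $B_{n+1}=B_n+(y_n-B_ns_n)s_n^T/\|s_n\|^2$. This is the matrix nearest to $B_n$ in the Frobenius norm that maps $s_n$ to $y_n$.
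- *PSB.* Here $G=\nabla f$, $B_0$ is symmetric, and $B_{n+1}$ is the nearest symmetric matrix that maps $s_n$ to $y_n$.
- *Shifted BFGS.* Here $G=\nabla f$, and $B_0$ and $\nabla^2f(u^*)$ are symmetric positive definite. The update is

$$B_{n+1}=B_n-\frac{B_ns_ns_n^TB_n}{s_n^TB_ns_n}+\frac{\hat y_n\hat y_n^T}{\hat y_n^Ts_n},\qquad \hat y_n=y_n+\sigma_ns_n, \tag{2.3}$$

where $\sigma_n\ge0$ is the least number for which

$$\hat y_n^Ts_n\ge\min(1,\|F_n\|+\|s_n\|)\,\|s_n\|^2. \tag{2.4}$$

The shift vanishes near $u^*$, so there (2.3) is the ordinary BFGS update.

**Assumption 2.1.**

1. *$F(u^*)=0$. Near $u^*$, $G$ is continuously differentiable and $\|G'(u)-A\|\le M\|u-u^*\|$, where $A=G'(u^*)$.*
2. *There are a symmetric positive definite $W$ and $\beta>0$ such that the matrices $J(u)=I-D(u)+D(u)A$ satisfy*
$$x^TWJ(u)x\ge\beta\,x^TWx\qquad\text{for all } x \text{ and all } u \text{ near } u^*.$$

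If $\Omega=R^N$, part 2 says exactly that the eigenvalues of $F'(u^*)$ have positive real parts. We write $|x|=(x^TWx)^{1/2}$ and use the same symbol for the induced matrix norm. Part 2 gives

$$|(I+\delta J(u))^{-1}|\le(1+\beta\delta)^{-1}\qquad(\delta\ge0). \tag{2.5}$$

Let $u$ be near $u^*$ and $e=u-u^*$. If $D(u)_{ii}=0$, continuity forces $u_i^*$ to equal the bound in question, and $F(u)_i=e_i$. If $D(u)_{ii}=1$, it forces $G(u^*)_i=0$, and $F(u)_i=G(u)_i$. Hence

$$F(u)=J(u)e+O(\|e\|^2). \tag{2.6}$$

In particular, $\|F(u)\|$ is comparable to $\|e\|$, and $u^*$ is asymptotically stable. Let $\mathcal A$ be its basin of attraction for (1.1).

**Theorem 2.1.** *Let Assumption 2.1 hold. Fix one of the three updates, an initial matrix $B_0$ allowed for it, and a compact set $\mathcal K_0\subset\mathcal A$. There are $\bar h,C>0$ such that, if $u_0\in\mathcal K_0$ and $h_n\equiv h\le\bar h$, then $u_n\to u^*$ q-superlinearly. Moreover, $t_n=1$ for large $n$, and at most $C/h$ iterates satisfy $\|e_n\|\ge h$.*

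When there is only one steady state to find, a slow decrease of $h_n$ removes the need to choose $\delta_0$.

**Theorem 2.2.** *Let Assumption 2.1 hold with $\mathcal A=R^N$. Assume that $G$ is globally Lipschitz continuous and that $F(u)^Tu\ge\mu\|u\|^2$ for some $\mu>0$ and all large $\|u\|$. Let $h_n=h/(n+1)^\alpha$ with $1/2<\alpha\le1$. Then, for each of the three updates, $u_n\to u^*$ q-superlinearly for every $u_0$, every allowed $B_0$, and every $h>0$.*

For example, Theorem 2.2 applies to any strongly monotone, Lipschitz continuous equation that satisfies part 1 of Assumption 2.1. The algorithm uses none of the problem's constants.

### 2.1. Accumulated Error of the Updates

Define

$$\theta_n=\frac{\|(B_n-A)s_n\|}{\|s_n\|},\qquad \chi_n=\frac{\theta_n^2}{1+\theta_n},\qquad X_n=\sum_{k<n}\chi_k,\qquad d_n=\min(1,\|e_n\|).$$

Note that $\theta_n\le1+\chi_n$. Call a set $\mathcal K$ *admissible* if $G$ is Lipschitz continuous on $\mathcal K$ and $\|F\|$ is bounded away from zero on the part of $\mathcal K$ outside any neighborhood of $u^*$. Compact subsets of $\mathcal A$ are admissible.

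**Lemma 2.3.** *For each update, each allowed $B_0$, and each admissible $\mathcal K$, there is $K$, independent of $u_0$ and $\{h_n\}$, such that*

$$X_n\le K\Big(1+\sum_{k\le n}d_k\Big)\le K(n+2) \tag{2.7}$$

*whenever $u_0,\dots,u_n\in\mathcal K$.*

*Proof.* Put $\omega_k=\|y_k-As_k\|/\|s_k\|$. Smoothness near $u^*$ and Lipschitz continuity on $\mathcal K$ give $\omega_k\le C(d_k+d_{k+1})$. It suffices to find a potential $\psi(B)\ge0$ with

$$\psi(B_{k+1})\le\psi(B_k)-c\chi_k+C(d_k+d_{k+1}). \tag{2.8}$$

For Broyden's update let $\mathcal S$ be the space of all matrices, and for PSB the space of symmetric matrices. There is $E\in\mathcal S$ with $Es_k=y_k-As_k$ and $\|E\|_F\le3\omega_k$. Let $\Pi$ be the orthogonal projection of $\mathcal S$ onto the subspace of matrices that annihilate $s_k$. Then

$$B_{k+1}-A=\Pi(B_k-A)+(I-\Pi)E .$$

The matrix $(I-\Pi)(B_k-A)$ agrees with $B_k-A$ on $s_k$, so its Frobenius norm is at least $\theta_k$. Therefore

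$$\|B_{k+1}-A\|_F^2\le\|B_k-A\|_F^2-\theta_k^2+9\omega_k^2,$$

which gives (2.8).

For BFGS, let $\tilde B=A^{-1/2}B_kA^{-1/2}$, and let $\psi(B_k)=\operatorname{tr}\tilde B-\ln\det\tilde B$ as in [3]. Let $\tilde s$ and $\tilde y$ be $A^{1/2}s_k$ and $A^{-1/2}\hat y_k$, each divided by $\|A^{1/2}s_k\|$. Put $q=\tilde s^T\tilde B\tilde s$ and $p=\|\tilde B\tilde s\|^2/q\ge q$. The trace and determinant formulas for (2.3) give

$$\psi(B_{k+1})-\psi(B_k)=-[\,p-1-\ln q\,]+\Big[\frac{\|\tilde y\|^2}{\tilde y^T\tilde s}-1-\ln\tilde y^T\tilde s\Big].$$

If $u_k$ and $u_{k+1}$ both lie in a small fixed ball about $u^*$, then $\sigma_k=0$ and $\tilde y=\tilde s+O(\omega_k)$. The second bracket is then $O(\omega_k)$. Otherwise, (2.4) and admissibility bound $\tilde y^T\tilde s$ from below, and Lipschitz continuity bounds $\|\tilde y\|$. In both cases the second bracket is at most $C(d_k+d_{k+1})$.

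For the first bracket, let $\tilde\theta=\|\tilde B\tilde s-\tilde s\|$. We have $q\le1+\tilde\theta$ and $(q-1)^2\le2\max(1,q)(q-1-\ln q)$. Hence

$$\tilde\theta^2=(q-1)^2+q(p-q)\le2(1+\tilde\theta)(p-1-\ln q).$$

Since $\theta_k\le\|A\|\tilde\theta$, (2.8) follows. □

### 2.2. The Local Phase

**Lemma 2.4.** *Let $\{h_k\}$ be nonincreasing with $h_{k+1}^{-1}-h_k^{-1}\le a$. Put $x_k=|e_k|/h_k$ and $z_k=\min(1,x_k)$. There are $\rho,C>0$, depending only on the problem, $K$, and $a$, with the following property. If $h_m\le\rho$, $|e_k|\le\rho$ for $m\le k<n$, and (2.7) holds, then*

$$X_n+\sum_{k=m}^{n-1}z_k\le C(1+m+x_m). \tag{2.9}$$

*If these hypotheses hold for all $n>m$, then $t_k=1$ for large $k$ and $u_k\to u^*$ q-superlinearly.*

*Proof.* We first examine one step and drop the index $k$. Let $J=J(u)$ and $\gamma=\delta/(1+\beta\delta)\le1/\beta$. The exact step for the linearized problem is

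$$p=-(\delta^{-1}I+J)^{-1}Je=(I+\delta J)^{-1}e-e .$$

By (2.5), $|p|\le C\gamma|e|$ and $|e+p|\le(1-\beta\gamma)|e|$. Since $H-J=D(u)(B-A)$, equations (2.2) and (2.6) give

$$s=tp+w,\qquad |w|\le C\gamma\,(t|e|^2+\theta|s|).$$

Fix a small $\bar\theta>0$, and call the step *good* if $\theta\le\bar\theta$. For a good step we can absorb the last term, which yields $|s|\le Ct\gamma|e|$. Writing $e_+=(1-t)e+t(e+p)+w$, we obtain

$$|e_+|\le\big(1-t\gamma\,[\beta-C(|e|+\theta)]\big)\,|e| . \tag{2.10}$$

We take $\bar\theta$ and $\rho$ small enough that the square bracket is at least $\beta/2$.

If $t<1$, then $2h=\|s\|\le Ct\gamma|e|$. If $t=1$, then $\gamma\ge\frac12\min(\delta,1/\beta)$ and $\delta|e|\ge ch$. In either case a good step satisfies

$$|e_+|\le|e|-c_1\min(h,|e|)$$

for a fixed $c_1>0$. Every step satisfies $|e_+|\le|e|+Ch$, and a step that is not good has $\chi\ge\bar\theta^2/(1+\bar\theta)$.

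Now $|e_k|\le\rho z_k$ and $x_{k+1}\le|e_{k+1}|(h_k^{-1}+a)$. So, if $a\rho\le c_1/2$, both kinds of step satisfy

$$x_{k+1}\le x_k-\tfrac12c_1z_k+C\chi_k .$$

Let $Z=\sum_{k=m}^{n-1}z_k$. Summing this inequality, and using $|e_k|\le\rho z_k$ in (2.7), we find

$$Z\le C_2(x_m+X_n),\qquad X_n\le K(m+2+C_3\rho Z).$$

The constants $C_2$ and $C_3$ do not depend on $\rho$. Choosing $\rho$ with $KC_2C_3\rho\le1/2$ proves (2.9).

If (2.9) holds for all $n$, then $x_k\to0$ and $\theta_k\to0$. All late steps are good, and $\|s_k\|\le C|e_k|=o(h_k)$, so $t_k=1$. Also $\delta_k\ge c/x_k\to\infty$, so $\beta\gamma_k\to1$. Superlinear convergence now follows from (2.10). □

### 2.3. The Global Phase

We use the converse Lyapunov theorem [15, 22]. For an asymptotically stable equilibrium of a locally Lipschitz system (1.1), it states that $\mathcal A$ is open and carries a $C^\infty$ function $V$ with compact sublevel sets, such that $V(u^*)=0$, and $V>0$ and $\nabla V^TF>0$ on $\mathcal A\setminus\{u^*\}$.

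By (2.2),

$$s_n+\delta_nF_n=(1-t_n)\delta_nF_n-\delta_nH_ns_n .$$

If $t_n<1$, then $2h_n=\|s_n\|\le h_n+\delta_n\|H_ns_n\|$, so the first term on the right is no longer than the second. Therefore every step satisfies

$$\|s_n+\delta_nF_n\|\le2\delta_n\|H_ns_n\|\le\frac{Ch_n^2(1+\chi_n)}{\|F_n\|}. \tag{2.11}$$

Fix $0<v_1<v_2$. On the compact shell $\Sigma=\{v_1\le V\le v_2\}$, both $\|F\|$ and $\nabla V^TF/\|F\|$ have positive lower bounds. By Taylor's theorem and (2.11), there are $c,C>0$, depending on $\Sigma$, such that

$$V(u_{n+1})\le V(u_n)-ch_n+Ch_n^2\chi_n \tag{2.12}$$

whenever $u_n\in\Sigma$ and $h_n$ is sufficiently small.

*Proof of Theorem 2.1.* Let $v_2=1+\max_{\mathcal K_0}V$. Take $K$ from Lemma 2.3 for $\mathcal K=\{V\le v_2+1\}$, and then $\rho$ from Lemma 2.4 with $a=0$. Choose $v_1<v_2/2$ so that $V(u)\le2v_1$ implies $|u-u^*|\le\rho$. For small $h$, a step from $\{V\le v_2\}$ ends in $\mathcal K$ and changes $V$ by at most $Ch$.

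Suppose that $n\ge1$ and $u_0,\dots,u_{n-1}\in\Sigma$. By (2.7) and (2.12),

$$V(u_n)\le V(u_0)-chn+3CKh^2n\le V(u_0)-chn/2$$

for small $h$. So the iterates cannot leave $\Sigma$ through its outer boundary, and there is a first index $m\le C/h$ with $V(u_m)<v_1$.

Suppose next that there is a first index $n>m$ with $V(u_n)>2v_1$. Lemma 2.4 gives $X_n\le C/h$, where $C$ does not depend on $n$. Let $j<n$ be the last index with $V(u_j)<v_1$. Applying (2.12) to steps $j+1,\dots,n-1$, we get

$$V(u_n)\le v_1+Ch+Ch^2X_n\le v_1+C'h .$$

This is a contradiction for small $h$.

Thus Lemma 2.4 applies for all $n>m$ and gives superlinear convergence. The bound on the number of iterates with $\|e_n\|\ge h$ follows from $m\le C/h$ and (2.9). □

*Proof of Theorem 2.2.* The global part follows the pattern of the ODE method of stochastic approximation [16]. The set $R^N$ is admissible, so $X_n\le K(n+2)$ for all $n$. The sequence $h_n^2$ is decreasing and summable. Summation by parts therefore gives

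$$\sum_nh_n^2(1+\chi_n)<\infty. \tag{2.13}$$

When $\|u_n\|$ is large, $F_n^Tu_n\ge0$ and $\|F_n\|\ge\mu\|u_n\|$. Then (2.11) gives

$$\|u_{n+1}\|^2\le\|u_n\|^2+Ch_n^2(1+\chi_n).$$

No step is longer than $2h$, so the iterates are bounded and lie in some set $\{V\le v_2\}$.

Fix $v_1\in(0,v_2)$. Since $\sum h_n=\infty$, (2.12) and (2.13) imply that $V(u_j)<v_1$ for infinitely many $j$. If $n$ is large and $j$ is the last such index before $n$, then

$$V(u_n)\le v_1+Ch_j+C\sum_{k>j}h_k^2\chi_k .$$

Hence $\limsup V(u_n)\le v_1$ for every $v_1$, and $u_n\to u^*$. Lemma 2.4, with $a=1/h$ and $m$ large, completes the proof. □

## 3. Bound-Constrained Optimization

When $G=\nabla f$, equation (2.1) defines the flow used in [14] to minimize $f$ over $\Omega$. At a degenerate minimizer, $F$ need not be differentiable, and $J(u)$ can take several values in every neighborhood of $u^*$. These values nevertheless have a common Lyapunov matrix. Related weighted norms appear in [4].

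**Theorem 3.1.** *Let $\nabla f$ be locally Lipschitz continuous on $R^N$, and let the solution of (1.1) tend to $u^*$. Assume that $\nabla^2f$ is Lipschitz continuous near $u^*$, and that the principal submatrix $Q$ of $\nabla^2f(u^*)$ indexed by $\mathcal R=\{i\,|\,(\nabla f(u^*))_i=0\}$ is positive definite. Then, for each allowed $B_0$ and all sufficiently small $\delta_0$, the SER iteration (2.2) with the Broyden or PSB update converges q-superlinearly to $u^*$. The same holds for shifted BFGS if the full Hessian $\nabla^2f(u^*)$ is positive definite.*

*Proof.* We verify part 2 of Assumption 2.1. Near $u^*$ we have $D(u)_{ii}=0$ for $i\notin\mathcal R$. Write $x=(v,w)$, where $v$ contains the components in $\mathcal R$, and let $D$ be the corresponding block of $D(u)$. Then

$$(v+Qv)^T\big((I-D)v+DQv\big)=v^TQv+\|(I-D)v\|^2+\|DQv\|^2 .$$

With $W=\operatorname{diag}(I+Q,\nu I)$, it follows that

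$$x^TWJ(u)x\ge v^TQv-C\|v\|\|w\|+\nu\|w\|^2,$$

where $C$ is independent of $\nu$ and $u$. The right side is positive definite for large $\nu$, so Theorem 2.1 applies. □

Strict complementarity is not needed, and the set of active bounds need not settle. Unlike those of [14], our iterates are not projected, so $\nabla f$ may be evaluated outside $\Omega$.

## 4. Stiff Problems

The threshold $\bar h$ in Theorem 2.1 depends on $N$ and on the Lipschitz constant of $F$. Both are large for a discretized partial differential equation. In this section we take $\Omega=R^N$ and remove both dependences for Broyden's update.

**Assumption 4.1.** *$F(u^*)=0$, $A=F'(u^*)$, and there are $\Lambda\ge1$ and $R\in(0,\Lambda]$ such that the following hold.*

1. *The solution of (1.1) satisfies $\|u(t)-u^*\|\le Re^{-t/\Lambda}$.*
2. *On the ball $\mathcal B=\{u\,|\,\|u-u^*\|\le R+1\}$,*
$$\|F'(u)-F'(v)\|\le\Lambda\|u-v\|,\qquad x^TF'(u)x\ge-\Lambda\|x\|^2 .$$
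3. *$\|F(u_0)\|\le\Lambda$ and $\|B_0-F'(u_0)\|\le\Lambda$.*
4. *$\|A^{-1}\|_F\le\Lambda$, and $x^TWAx\ge\Lambda^{-1}x^TWx$ for all $x$ and some symmetric $W$ with spectrum in $[\Lambda^{-1},\Lambda]$.*

No bound on $\|F'\|$ is assumed. Part 3 asks that $B_0$ contain the stiff part of the Jacobian, but its error need not be small.

**Theorem 4.1.** *Let Assumption 4.1 hold. There are $\bar h,C>0$, depending only on $\Lambda$, such that for $h_n\equiv h\le\bar h$ the iteration (2.2) with Broyden's update converges q-superlinearly to $u^*$. For $0<\epsilon<1/100$, the number of iterates with $\|e_n\|>\epsilon$ is at most*

$$C\Big(\frac1h+\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big). \tag{4.1}$$

The proof uses one fact about the update. Let

$$r_k=y_k-B_ks_k,\qquad \vartheta_k=\|A^{-1}r_k\|/\|s_k\| .$$

The factor $A^{-1}$ supplies the kind of compactness that is used in the local theory in Hilbert space [11].

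**Lemma 4.2.** *If $u_0,\dots,u_n\in\mathcal B$ and $\sum_{k<n}\|s_k\|\le\ell$, then, with $\kappa=2\Lambda^4(1+\ell)^2$,*

$$\|r_k\|\le\kappa\|s_k\|\quad(k<n),\qquad \sum_{k<n}\vartheta_k^2\le\kappa. \tag{4.2}$$

*Proof.* Let $A_k=\int_0^1F'(u_k+\xi s_k)\,d\xi$ and $E_k=B_k-A_k$. Then $r_k=-E_ks_k$ and

$$E_{k+1}=E_k\Big(I-\frac{s_ks_k^T}{\|s_k\|^2}\Big)+A_k-A_{k+1},\qquad \|A_k-A_{k+1}\|\le\frac\Lambda2(\|s_k\|+\|s_{k+1}\|).$$

Since $\|E_0\|\le\Lambda(1+\|s_0\|/2)$, we get $\|E_k\|\le\Lambda(1+\ell)$, which proves the first estimate.

The numbers $a_k=\|A^{-1}E_k\|_F$ are at most $\bar a=\Lambda^2(1+\ell)$, and they satisfy

$$a_{k+1}\le(a_k^2-\vartheta_k^2)^{1/2}+\frac{\Lambda^2}2(\|s_k\|+\|s_{k+1}\|).$$

Use $(a_k^2-\vartheta_k^2)^{1/2}\le a_k-\vartheta_k^2/(2\bar a)$ and sum. The result is $\sum\vartheta_k^2\le2\bar a^2$. □

*Proof of Theorem 4.1.* Let $\beta=1/\Lambda$, and let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ be the inner product and norm defined by $W$.

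We divide the iteration into three phases. We will show that the first two take at most $C_0/h$ steps, where $C_0$ depends on $\Lambda$ but not on $\kappa$. We then use Lemma 4.2 with $\ell=2C_0+2$. Other constants may depend on $\Lambda$ and $\kappa$ unless we say otherwise, and $\bar h\le1/4$ is chosen last.

The argument is an induction. As long as the iterates lie within $R+1/2$ of $u^*$ and the total step length is at most $\ell-1$, (4.2) holds through the next step. The estimates below show that both conditions persist.

*Steps with small $\delta$.* Let $\delta_*=1/(4\Lambda^3\kappa^2)$, and suppose that $\delta_n\le\delta_*$. Since $s_n^TB_ns_n\ge-(\Lambda+\kappa)\|s_n\|^2$ and $\delta_*(\Lambda+\kappa)<1/2$, (2.2) gives $\|s_n\|<2h$. So $t_n=1$, and

$$F_{n+1}=r_n-s_n/\delta_n. \tag{4.3}$$

Because $F_n=F_{n+1}-y_n$, this implies

$$|F_n|^2-|F_{n+1}|^2=2\langle y_n,s_n\rangle/\delta_n-2\langle y_n,r_n\rangle+|y_n|^2. \tag{4.4}$$

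The same identity holds in the Euclidean inner product, where its right side is at least $-(2\Lambda/\delta_n+\kappa^2)\|s_n\|^2$. As $\|s_n\|\le2\delta_n\|F_n\|$, we obtain

$$\|F_{n+1}\|^2\le(1+9\Lambda\delta_n)\|F_n\|^2. \tag{4.5}$$

*Phase 1.* Choose $\rho$ so that $|u-u^*|\le2\rho$ implies $\|u-u^*\|\le1/2$ and

$$\langle x,F'(u)x\rangle\ge\tfrac12\beta|x|^2\qquad\text{for all } x. \tag{4.6}$$

Choose $T$, and then $\phi>0$, so that

$$\Lambda e^{-T/\Lambda}+e^{\Lambda T}T\phi\le\rho/(2\sqrt\Lambda).$$

The numbers $\rho$, $T$, and $\phi$ depend only on $\Lambda$. Let $\tau_n=\sum_{k<n}\delta_k$. Phase 1 ends at the first index $m$ with $\tau_m\ge T$ or $\|F_m\|\le\phi$.

For $n<m$ we have $\delta_n\le h/\phi\le\delta_*$. By (4.5), $\|F_n\|\le C_1=\Lambda e^{5\Lambda(T+1)}$ for $n\le m$. Thus $\delta_n\ge h/C_1$, and $m\le C_1(T+1)/h$.

Let $\bar u(t)$ be the piecewise linear function with $\bar u(\tau_n)=u_n$, and let $z=u-\bar u$. On $(\tau_n,\tau_{n+1})$, (4.3) gives $z'=F_{n+1}-F(u)-r_n$. Also $\|\bar u-u_{n+1}\|\le2h$, and part 2 of Assumption 4.1 gives $\|F(u(t))\|\le\Lambda e^{\Lambda t}$. Therefore

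$$\frac12\frac{d}{dt}\|z\|^2\le\Lambda\|u-u_{n+1}\|^2+2h\|F(u)-F_{n+1}\|+2\kappa h\|z\|\le2\Lambda\|z\|^2+Ch .$$

So $\|z\|\le C\sqrt h\le1/2$ throughout Phase 1.

The function $g(t)=\|u(t)-u_m\|$ satisfies $g'\le\Lambda g+\|F_m\|$. If $\|F_m\|\le\phi$, integration over $[\tau_m,\tau_m+T]$ gives

$$\|e_m\|\le\Lambda e^{-T/\Lambda}+e^{\Lambda T}(C\sqrt h+T\phi).$$

If $\tau_m\ge T$, the same bound is immediate. Hence $|e_m|\le\rho$ for small $h$.

*The iterates remain near $u^*$.* Suppose that $|e_n|\le\rho$. If $\delta_n\le\delta_*$, take the inner product of (4.3) with $e_{n+1}$ and use (4.6). This gives

$$(1+\beta\delta_n/2)|e_{n+1}|\le|e_n|+\delta_n|r_n|,\qquad |r_n|\le Ch .$$

If $\delta_n>\delta_*$, then (4.6) gives $|e_n|\le2|F_n|/\beta\le Ch$. In both cases $|e_{n+1}|\le\max(|e_n|,Ch)\le\rho$.

*Phase 2.* Let $n\ge m$ and $\delta_n\le\delta_*$. We have $|r_n|\le\Lambda\kappa|s_n|$, and hence $|F_n|\le2|s_n|/\delta_n+|y_n|$. By (4.4) and (4.6),

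$$|F_n|^2-|F_{n+1}|^2\ge\frac{\beta|s_n|^2}{2\delta_n}+\frac{|y_n|^2}2\ge\frac{\beta\delta_n}{16}|F_n|^2 .$$

Consequently

$$|F_{n+1}|\le|F_n|-\beta h/(32\sqrt\Lambda). \tag{4.7}$$

Phase 2 ends at the first index $m'\ge m$ with $\delta_{m'}>\delta_*$. By (4.7) and the bound on $m$, we have $m'\le C_0/h$, where $C_0=C_1(T+1+32\Lambda^2)$. This constant does not depend on $\kappa$, as required.

*Phase 3.* If $\delta_n>\delta_*$, then

$$\|F_{n+1}\|=\|(1-t_n)F_n-s_n/\delta_n+r_n\|\le Ch .$$

If $\delta_n\le\delta_*$, then (4.7) holds. So for all $n\ge m'$,

$$\|F_n\|\le Ch,\qquad|e_n|\le Ch,\qquad\delta_n\ge c. \tag{4.8}$$

Dropping the index $n$, we can write (2.2) as

$$(\delta^{-1}I+A)s=-tAe-t(F-Ae)+r+(A-A_n)s .$$

We have $|(\delta^{-1}I+A)^{-1}|\le1/\beta$ and $|(\delta^{-1}I+A)^{-1}A|\le2$. With $p=(I+\delta A)^{-1}e-e$, it follows that

$$s=tp+w,\qquad|p|\le2|e|,\qquad|w|\le C(\vartheta+|e|+|s|)|s|+Ct|e|^2 .$$

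Call the step *good* if $\vartheta\le\bar\vartheta$, where $\bar\vartheta$ is a small constant. For small $h$, a good step satisfies $|s|\le Ct|e|$ and

$$|e_+|\le\Big(1-t+\frac t{1+\beta\delta}+Ct(\vartheta+|e|)\Big)|e|. \tag{4.9}$$

If $t<1$, then $2h\le Ct|e|\le Cth$. So $t\ge c$ for every good step. By (4.8) and (4.9), if $\bar\vartheta$ and $h$ are small, there is a constant $q<1$ with $|e_+|\le q|e|$ for every good step.

By (4.2), at most $\kappa/\bar\vartheta^2$ steps are not good. Phase 3 therefore consists of a bounded number of such steps and a bounded number of runs of good steps. Along each run, the errors and steps decay geometrically from size $Ch$. The total step length in Phase 3 is at most $Ch\le1$, which closes the induction.

*The rate.* Number the iterates within a run by $j=0,1,\dots$. After a bounded number of steps, $\|s_j\|\le Chq^j<2h$, so $t_j=1$. Then (4.3) holds, and $\delta_{j+1}^{-1}=\|F_{j+1}\|/h\le Cq^j$. By (4.9), throughout the run,

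$$|e_{j+1}|/|e_j|\le C(q^j+\vartheta_j).$$

By (4.2), the squares of these ratios have a bounded sum. Applied to the last run, this proves superlinear convergence. In every run, the arithmetic-geometric mean inequality gives $|e_j|\le Ch(C/j)^{j/2}$ for $j\ge1$, and (4.1) follows. □

The proof also applies to the DFP update, although the constants are no longer uniform.

**Corollary 4.3.** *Let $f$ be strongly convex on $R^N$ with a locally Lipschitz continuous Hessian. For every $u_0$, every symmetric positive definite $B_0$, and all sufficiently small $\delta_0$, the iteration (1.2) with $F=\nabla f$ and the unmodified DFP update converges q-superlinearly to the minimizer.*

*Proof.* Assumption 4.1 holds for some $\Lambda$, and the cap is inactive because DFP preserves positive definiteness. It remains to prove (4.2) for some $\kappa\ge2\Lambda$ that may depend on $\ell$ but not on $h$.

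Let $\tilde E_k=A_k^{-1/2}(B_k-A_k)A_k^{-1/2}$. The DFP formula is

$$A_k^{-1/2}(B_{k+1}-A_k)A_k^{-1/2}=\Pi_k\tilde E_k\Pi_k,$$

where $\Pi_k$ is the orthogonal projection onto the complement of $A_k^{1/2}s_k$. The matrices $A_k$ and their inverses are bounded on $\mathcal B$. So $a_k=\|\tilde E_k\|_F$ satisfies

$$a_{k+1}\le(a_k^2-c\vartheta_k^2)^{1/2}+C(1+a_k)(\|s_k\|+\|s_{k+1}\|).$$

Thus $1+a_k\le(1+a_0)e^{2C\ell}$. Summing as in Lemma 4.2 gives (4.2). □

## 5. Examples

### 5.1. A Reaction-Diffusion Equation

Consider Fourier-Galerkin discretizations of $u_t=\Delta u-g(x,u)$ on a torus of dimension at most three, with smooth $g$ and smooth initial data. Use coordinates that are orthonormal in $H^2$, and take $B_0=-\Delta$. Suppose that the discrete trajectories satisfy part 1 of Assumption 4.1 uniformly. Suppose also that the linearizations $A$ at their limits are uniformly positive definite in $L^2$.

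Parts 2 and 3 then hold uniformly, because $-\Delta$ is nonnegative and $u\mapsto g(\cdot,u)$ has bounded first and second derivatives on bounded subsets of $H^2$. For part 4, take $|v|=\|Av\|_{L^2}$. This norm is uniformly equivalent to the $H^2$ norm, and $A$ is self-adjoint in its inner product. The $k$th eigenvalue of $A$ is at least $ck^{2/3}$, so $\|A^{-1}\|_F$ is bounded.

Theorem 4.1 therefore gives one range of $\delta_0$ and one iteration bound for all resolutions. The iteration never uses a derivative of $g$.

### 5.2. Skipping the BFGS Update

The usual safeguard for BFGS applies (2.3) with $\hat y_n=y_n$ when $y_n^Ts_n>0$, and keeps $B_{n+1}=B_n$ otherwise. Skipping is suggested in [14], together with occasional recomputation of the Hessian. The next result shows that skipping alone is not enough. It does not contradict Theorem 2.1 of [14], which assumes bounded model Hessians.

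**Theorem 5.1.** *There are $f\in C^\infty(R^2)$ with compact sublevel sets, a point $u_0$, and a symmetric positive definite $B_0$ with the following properties. The gradient flow from $u_0$ tends to a minimizer $u^*$ at which the Hessian is positive definite. For every sufficiently small $\delta_0$, the iteration (1.2) with BFGS updates and skipping does not converge to $u^*$.*

*Proof.* Write $u=(p,q)^T$, and begin with

$$f_0(u)=-pq,\qquad u_0=\begin{pmatrix}0\\1\end{pmatrix},\qquad B_0=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.$$

Then $h=\delta_0$. The flow is $(\sinh t,\cosh t)^T$, which lies on the hyperbola $q^2-p^2=1$.

*The iteration leaves the trajectory.* The first step is a positive multiple of $(1,-\eta)^T$, where $\eta=h/(2+2h)$. The vector $y_0$ is the same multiple of $(\eta,-1)^T$. So $y_0^Ts_0>0$, and the update is made:

$$B_1=\sigma\begin{pmatrix}\eta^2&\eta\\ \eta&1\end{pmatrix}+\frac1{2\eta}\begin{pmatrix}\eta^2&-\eta\\-\eta&1\end{pmatrix}\quad\text{for some }\sigma\in(0,2].$$

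Thus $hB_1=\operatorname{diag}(0,1)+O(h)$.

For small $h$ the off-diagonal entry of $B_1$ is negative, so $(\delta^{-1}I+B_1)^{-1}$ has positive entries. The point $u_1$ lies in the open positive quadrant, where $-\nabla f_0$ has positive entries. By induction, every later step $s$ has positive entries. Then $y^Ts=-2(s)_1(s)_2<0$, and every later update is skipped. Hence, for $n\ge1$,

$$u_{n+1}=u_n-h(\|u_n\|I+hB_1)^{-1}\nabla f_0(u_n).$$

Up to local errors $O(h^2)$, this is Euler's method for

$$p'=\frac q{\|u\|},\qquad q'=\frac p{\|u\|+1}.$$

Let $\Gamma$ be the solution curve from $u_0$. As $h\to0$, the iterates follow any bounded arc of $\Gamma$. Along $\Gamma$, the quantity $q^2-p^2$ is strictly decreasing, and $(pq)'\ge\|u\|^2/(\|u\|+1)\ge1/2$. So $f_0\to-\infty$ along $\Gamma$, and $\Gamma$ has positive distance from the point $u^*=(\sinh1,\cosh1)^T$.

*We make $u^*$ the limit of the flow.* Let $g=\nabla f_0(u^*)$. Let $\zeta$ be a smooth nonincreasing function that equals $1$ near $0$ and vanishes on $[1/2,\infty)$. With $z=(u-u^*)/r$, define

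$$f_1(u)=f_0(u)+r\,\zeta(\|z\|)\big(\|g\|\|z\|^2-g^Tz\big).$$

Then

$$\frac{f_1(u)-f_0(u^*)}r=(1-\zeta)\,g^Tz+\zeta\,\|g\|\|z\|^2-rz_1z_2 .$$

For small $r\ge0$, the point $z=0$ is a nondegenerate minimizer of the right side and attracts a fixed neighborhood.

When $r=0$, the ray $z=\xi g/\|g\|$ is invariant under the gradient flow by symmetry. On this ray the function equals $\|g\|((1-\zeta)\xi+\zeta\xi^2)$, which has positive derivative for $0<\xi\le1$. So the flow from $g/\|g\|$ tends to $0$. For $r>0$, the hyperbola enters the disc $\|z\|\le1$ at $g/\|g\|+O(r)$. By continuous dependence, the gradient flow of $f_1$ from $u_0$ tends to $u^*$ for small $r$. Fix such an $r$ for which the disc also misses $\Gamma$.

Let $\Gamma_0$ be the arc of $\Gamma$ that ends where $f_0=f_0(u^*)-2$. Obtain $f$ by adding to $f_1$ a smooth function that vanishes on a large ball and equals $\|u\|^4$ far away. Take the ball to contain $\Gamma_0$, the disc, and the trajectory in its interior. By Sard's theorem, $f$ has a regular value $v\in(f(u^*)-1,f(u^*))$. For small $h$, the iterates follow $\Gamma_0$ into the compact set $S=\{f\le v\}$.

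*The iterates never leave $S$.* Each $B_n$ is positive definite, so $\|s_n\|\le h$ and $\nabla f(u_n)^Ts_n\le-\|s_n\|^2/\delta_n$. Let $M$ bound $\|\nabla^2f\|$ on a neighborhood of $S$, and let $u_n\in S$.

If $\|\nabla f(u_n)\|\ge Mh$, then $\delta_n^{-1}\ge M$ and $f(u_{n+1})\le f(u_n)$. Otherwise, since $v$ is a regular value and $h$ is small, $u_n$ is farther than $h$ from the level set $\{f=v\}$. In both cases $u_{n+1}\in S$. Since $u^*\notin S$, the proof is complete. □

By Theorem 2.1, shifted BFGS does converge to $u^*$ on this example for all small $\delta_0$.

## 6. Conclusions

For a small first time step, Ψtc with capped steps and secant updates finds the linearly stable steady state selected by the dynamics, and it does so superlinearly from an arbitrarily poor initial matrix. This answers the question raised in [14] for equations and, with infeasible iterates, for bound constraints. Under Assumption 4.1, the bounds for Broyden's update are independent of dimension and stiffness. For BFGS, shifting the secant vector preserves the limit, while skipping updates need not.

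We have not treated manifold constraints or limited-memory updates, and we have not tested the methods numerically.

## REFERENCES

[1] P. N. Brown, A. C. Hindmarsh, and H. F. Walker, *Experiments with quasi-Newton methods in solving stiff ODE systems*, SIAM J. Sci. Statist. Comput., 6 (1985), pp. 297–313.

[2] C. G. Broyden, J. E. Dennis, and J. J. Moré, *On the local and superlinear convergence of quasi-Newton methods*, J. Inst. Math. Appl., 12 (1973), pp. 223–245.

[3] R. H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., 26 (1989), pp. 727–739.

[4] V. Centorrino, A. Gokhale, A. Davydov, G. Russo, and F. Bullo, *Euclidean contractivity of neural networks with symmetric weights*, arXiv:2302.13452, 2023.

[5] T. Coffey, C. T. Kelley, and D. E. Keyes, *Pseudo-transient continuation and differential-algebraic equations*, SIAM J. Sci. Comput., 25 (2003), pp. 553–569.

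[6] Y.-H. Dai, *Convergence properties of the BFGS algorithm*, SIAM J. Optim., 13 (2002), pp. 693–701.

[7] J. E. Dennis and R. B. Schnabel, *Least change secant updates for quasi-Newton methods*, SIAM Rev., 21 (1979), pp. 443–459.

[8] K. R. Fowler and C. T. Kelley, *Pseudo-transient continuation for nonsmooth nonlinear equations*, SIAM J. Numer. Anal., 43 (2005), pp. 1385–1406.

[9] W. Gao and D. Goldfarb, *Quasi-Newton methods: superlinear convergence without line searches for self-concordant functions*, arXiv:1612.06965, 2016.

[10] A. Griewank, *The "global" convergence of Broyden-like methods with a suitable line search*, J. Austral. Math. Soc. Ser. B, 28 (1986), pp. 75–92.

[11] A. Griewank, *The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces*, SIAM J. Numer. Anal., 24 (1987), pp. 684–705.

[12] R. Jiang and A. Mokhtari, *Online learning guided quasi-Newton methods with global non-asymptotic convergence*, preprint, 2024.

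[13] C. T. Kelley and D. E. Keyes, *Convergence analysis of pseudo-transient continuation*, SIAM J. Numer. Anal., 35 (1998), pp. 508–523.

[14] C. T. Kelley, L.-Z. Liao, L. Qi, M. T. Chu, J. P. Reese, and C. Winton, *Projected pseudo-transient continuation*, SIAM J. Numer. Anal., 46 (2008), pp. 3071–3083. Section and theorem numbers refer to the version of July 29, 2007.

[15] J. Kurzweil, *On the inversion of Lyapunov's second theorem on stability of motion*, Amer. Math. Soc. Transl. Ser. 2, 24 (1963), pp. 19–77.

[16] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, New York, 1978.

[17] D.-H. Li and M. Fukushima, *A derivative-free line search and global convergence of Broyden-like method for nonlinear equations*, Optim. Methods Softw., 13 (2000), pp. 181–201.

[18] D.-H. Li and M. Fukushima, *A modified BFGS method and its global convergence in nonconvex minimization*, J. Comput. Appl. Math., 129 (2001), pp. 15–35.

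[19] W. Mulder and B. van Leer, *Experiments with implicit upwind methods for the Euler equations*, J. Comput. Phys., 59 (1985), pp. 232–246.

[20] P. Novati, *Some secant approximations for Rosenbrock W-methods*, Appl. Numer. Math., 58 (2008), pp. 195–211.

[21] M. J. D. Powell, *Convergence properties of a class of minimization algorithms*, in Nonlinear Programming 2, Academic Press, New York, 1975, pp. 1–27.

[22] A. R. Teel and L. Praly, *A smooth Lyapunov function from a class-KL estimate involving two positive semidefinite functions*, ESAIM Control Optim. Calc. Var., 5 (2000), pp. 313–367.

[23] S. Wang, J. Fadili, and P. Ochs, *Convergence rates of regularized quasi-Newton methods without strong convexity*, arXiv:2506.00521, 2025.

[24] J. Yu, W. Gao, and L. Luo, *Explicit global convergence rates of BFGS without line search*, arXiv:2509.22508, 2025.
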